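# Almost sure convergence of randomised-difference descent by counting restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng, Huang and Zhao proved that the stochastic randomised-difference descent algorithm converges with probability one for strongly convex objectives. This paper gives a short proof under the same assumptions. Exact projected gradient descent is run beside the algorithm and is restarted at the current estimate whenever the two are more than $\rho$ apart. Each restart removes at least $\rho^2$ from their squared distance, so one telescoping sum shows that there are only finitely many restarts. No martingale convergence theorem, maximal inequality or optional stopping theorem is used. The argument also covers objectives that are merely convex.

## 1 | INTRODUCTION

The problem studied here is

$$\min_{w\in\Omega}\ F(w)=\mathbb E[f(w;\xi)],\tag{1}$$

where $\Omega\subset\mathbf R^m$ is nonempty, closed and convex, $\xi$ is random, and only noisy values of $f$ can be observed. Kiefer and Wolfowitz [2] treated such problems by replacing derivatives with differences. Spall [3] and Chen, Duncan and Pasik-Duncan [4] analysed randomised differences, which need two observations per step in any dimension. The stochastic randomised-difference descent (SRDD) algorithm of Geng, Huang and Zhao [1] is a projected method of this kind. Their main result [1, Theorem 1] is that its estimates $w_t$ converge almost surely to the solution $w_*$.

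The proof in [1] shows that $\|w_t-w_*\|^2$ is almost a supermartingale. It then quotes the Robbins–Siegmund theorem [5], which rests on the supermartingale convergence theorem, and identifies the limit by contradiction. Karandikar and Vidyasagar [6] use the same machinery for general biased gradient estimates without constraints. The most elementary earlier route that I know is that of Neri, Pischke and Powell [7, Theorems 2.8 and 3.4], whose results are more general and also give rates. They show that the mean error has lower limit zero, build a supermartingale by normalising and adding tail sums, and apply Ville's maximal inequality. Table 1 compares these routes with the present one.

**TABLE 1** What each proof needs after its one-step estimate

| Reference | Steps | Probabilistic theorem used |
|---|---|---|
| [1], [6] | Show that a limit exists, then that it is zero | Robbins–Siegmund |
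| [7] | Find times of small mean error, build a supermartingale, bound its supremum | Ville's inequality |
| This paper | Sum the estimate over $t$ | First Borel–Cantelli lemma |

The proof builds on two existing ideas. The first is to compare a perturbed iteration with an exact one. This underlies the ODE method [8] and the theory of almost-orbits [9, Section 8.2]. A noiseless iteration restarted at a given index is also used in [10] to obtain last-iterate bounds. The second is to pay for each displacement of size $\rho$ with $\rho^2$ of variance, as in the martingale jump inequalities associated with Lépingle [11] (see also [12]). I do not know of an earlier proof that combines them as below.

This paper offers the following.

- A complete proof of [1, Theorem 1], whose probabilistic part is one telescoping inequality. The solution $w_*$ and the condition $\sum\eta_t=\infty$ enter only through deterministic gradient descent.
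- As a by-product, a proof of the corresponding statement without strong convexity.

Section 2 states the algorithm and the assumptions, Section 3 contains the proofs, and Section 4 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbf 1_A$ is the indicator of $A$. The projection onto $\Omega$ is $\mathcal P_\Omega$. It is nonexpansive, and a point $p\in\Omega$ equals $\mathcal P_\Omega(x)$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in\Omega$.

## 2 | STOCHASTIC RANDOMISED-DIFFERENCE DESCENT (SRDD) ALGORITHM

At step $t$ the algorithm draws a sample $\xi_{t+1}$ distributed as $\xi$ and a perturbation $\Delta_{t+1}\in\mathbf R^m$. It observes $f(\cdot\,;\xi_{t+1})$ at the points $w_t\pm\beta_t\Delta_{t+1}$. Let $\varepsilon_{t+1}$ be the difference of the two observation noises, and write $\Delta^{-1}=(1/\Delta^1,\dots,1/\Delta^m)^T$.

**ALGORITHM 1** (SRDD [1]). Starting from $w_0$, compute for $t=0,1,2,\dots$

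$$d_{t+1}=\frac{f(w_t+\beta_t\Delta_{t+1};\xi_{t+1})-f(w_t-\beta_t\Delta_{t+1};\xi_{t+1})+\varepsilon_{t+1}}{2\beta_t}\,\Delta_{t+1}^{-1},\tag{2}$$

$$w_{t+1}=\mathcal P_\Omega(w_t-\eta_td_{t+1}).$$

As is implicit in [1], the functions are defined on a convex domain containing a neighbourhood of $\Omega$ and all observation points, and $w_0$ is fixed or independent of the random inputs. Put $\mathcal F_t=\sigma\{w_0,\xi_j,\Delta_j,\varepsilon_j: j\le t\}$. The assumptions are those of [1], with the same numbering.

**Assumption 1.** $F$ is differentiable and, for some $\mu>0$ and all $x,y$ in the domain,
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\mu2\|x-y\|^2.$$

**Assumption 2.** Every $f(\cdot\,;\xi)$ is convex and $K$-Lipschitz, with a common constant $K$.

**Assumption 3.** Every $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient, with a common constant $L$.

**Assumption 4.**

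(a) Each of $\{\xi_t\}$ and $\{\Delta_t\}$ is i.i.d., and any two distinct entries of $\Delta_t$ are independent.

(b) There are constants $a,b$ with $|\Delta_t^i|\le a$ and $|1/\Delta_t^i|\le b$, and $\mathbb E[1/\Delta_t^i]=0$, for all $i,t$.

(c) The three sequences $\{\xi_t\}$, $\{\Delta_t\}$, $\{\varepsilon_t\}$ are mutually independent, $\mathbb E[\varepsilon_t|\mathcal F_{t-1}]=0$, and $\sup_t\mathbb E\varepsilon_t^2<\infty$.

**Assumption 5.** The numbers $\eta_t,\beta_t$ are positive, $\beta_t\to0$ and $\sum\eta_t=\infty$, while $\sum\eta_t^2$, $\sum\eta_t\beta_t$ and $\sum\eta_t^2/\beta_t^2$ are finite.

*Remark 1.* Difference quotients of $f$ are bounded by $K$, so dominated convergence gives $\nabla F(w)=\mathbb E[\nabla f(w;\xi)]$ on $\Omega$. Hence $\nabla F$ is bounded by $K$ and $L$-Lipschitz on $\Omega$.

## 3 | CONVERGENCE OF SRDD ALGORITHM

Define the exact gradient step and the error of the randomised difference by

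$$G_t(x)=x-\eta_t\nabla F(x),\qquad e_{t+1}=d_{t+1}-\nabla F(w_t).$$

For $t\ge1$ we have $w_t\in\Omega$ and

$$w_{t+1}=\mathcal P_\Omega\big(G_t(w_t)-\eta_te_{t+1}\big).\tag{3}$$

Since $\eta_t\to0$, we can fix $s\ge1$ such that $L^2\eta_t\le\mu$ for all $t\ge s$.

We start with two standard estimates, proved here in full. The first is the textbook contraction argument for gradient descent [13]. The second is the usual bias calculation for randomised differences [1, 3].

**Lemma 1.** *Under Assumptions 1–5, $G_t$ is nonexpansive on $\Omega$ for $t\ge s$. Every sequence in $\Omega$ satisfying $z_{t+1}=\mathcal P_\Omega(G_t(z_t))$ for all large $t$ converges to $w_*$.*

*Proof.* Adding the inequalities of Assumption 1 for $(x,y)$ and $(y,x)$ gives $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu\|x-y\|^2$. Thus, for $x,y\in\Omega$ and $t\ge s$,

$$\|G_t(x)-G_t(y)\|^2\le(1-2\mu\eta_t+L^2\eta_t^2)\|x-y\|^2\le \mathrm e^{-\mu\eta_t}\|x-y\|^2.\tag{4}$$

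Optimality gives $\langle\nabla F(w_*),y-w_*\rangle\ge0$ for $y\in\Omega$, that is, $w_*=\mathcal P_\Omega(G_t(w_*))$. So $\|z_{t+1}-w_*\|^2\le \mathrm e^{-\mu\eta_t}\|z_t-w_*\|^2$ for large $t$, and $\sum\eta_t=\infty$ gives $z_t\to w_*$. □

**Lemma 2.** *Under Assumptions 2–5, there is a constant $C$ such that, for all $t\ge1$,*

$$\big\|\mathbb E[e_{t+1}|\mathcal F_t]\big\|\le C\beta_t,\qquad \mathbb E\|e_{t+1}\|^2\le C/\beta_t^2.$$

*Proof.* Omit the index $t+1$. Taylor's formula at $w_t$ and Assumption 3 turn (2) into

$$d=\Delta^{-1}\Delta^T\nabla f(w_t;\xi)+\frac{\varepsilon}{2\beta_t}\Delta^{-1}+\frac{r}{2\beta_t}\Delta^{-1},\qquad |r|\le L\beta_t^2\|\Delta\|^2.$$

By Assumption 4, $\mathbb E\Delta^{-1}=0$ and $\mathbb E[\Delta^{-1}\Delta^T]=I$. Moreover, $\Delta$ is independent of $(\mathcal F_t,\xi,\varepsilon)$, and $\xi$ is independent of $\mathcal F_t$. Given $\mathcal F_t$, the first term therefore has mean $\nabla F(w_t)$ and the second has mean zero. The third has norm at most $\frac12Lm^{3/2}a^2b\,\beta_t$. This proves the first bound.

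By (2) and Assumption 2, $\|e\|\le K+Kmab+\sqrt m\,b|\varepsilon|/(2\beta_t)$. The second bound follows because $\beta_t$ and $\mathbb E\varepsilon_t^2$ are bounded. □

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–5, the estimates of Algorithm 1 satisfy $w_t\to w_*$ with probability one.*

*Proof.* Fix $\rho\in(0,1]$. Define a comparison sequence in $\Omega$ by $z_s=w_s$ and, for $t\ge s$,

$$\hat z_{t+1}=\mathcal P_\Omega(G_t(z_t)),\qquad
z_{t+1}=\begin{cases}\hat z_{t+1}&\text{if }\|w_{t+1}-\hat z_{t+1}\|\le\rho,\\ w_{t+1}&\text{otherwise.}\end{cases}$$

Call the second case a *restart*, and denote this event by $A_{t+1}$. By construction, $z_t$ is $\mathcal F_t$-measurable and the gap $D_t=\|w_t-z_t\|$ never exceeds $\rho$.

Put $v_t=G_t(w_t)-G_t(z_t)$. Then

$$D_{t+1}^2+\rho^2\mathbf 1_{A_{t+1}}\le\|w_{t+1}-\hat z_{t+1}\|^2\le\|v_t-\eta_te_{t+1}\|^2.\tag{5}$$

The first inequality is an equality when there is no restart, and it holds at a restart because then $D_{t+1}=0$. The second follows from (3), since $\mathcal P_\Omega$ is nonexpansive.

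The vector $v_t$ is $\mathcal F_t$-measurable, and $\|v_t\|\le D_t\le1$ by Lemma 1. Expanding the last square in (5), taking expectations and using Lemma 2 gives

$$\mathbb ED_{t+1}^2+\rho^2\,\mathbb P(A_{t+1})\le\mathbb ED_t^2+2C\eta_t\beta_t+C\eta_t^2/\beta_t^2.\tag{6}$$

Sum over $t$. Since $D_s=0$,

$$\rho^2\sum_{t\ge s}\mathbb P(A_{t+1})\le C\sum_{t\ge s}\big(2\eta_t\beta_t+\eta_t^2/\beta_t^2\big)<\infty.\tag{7}$$

Thus the number of restarts has finite mean, so it is almost surely finite. Once the restarts have ceased, $z_{t+1}=\mathcal P_\Omega(G_t(z_t))$, and Lemma 1 gives $z_t\to w_*$. As $D_t\le\rho$, it follows that $\limsup_t\|w_t-w_*\|\le\rho$ almost surely. Taking $\rho=1,\frac12,\frac13,\dots$ proves the theorem. □

*Remark 2.* The sequence $z_t$ belongs only to the proof, and Algorithm 1 is unchanged. Because the gap is bounded by construction, no bound on $w_t$ or its moments has to be established. The convexity of the individual functions $f(\cdot\,;\xi)$ and the condition $\mathbb E[\varepsilon_t|\mathcal F_{t-1}]=0$ were not used.

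The same count works without strong convexity. Results of the following type are usually derived from stochastic quasi-Fejér theory [14].

**Theorem 2.** *Suppose that Assumptions 2–5 hold and the solution set $S$ of (1) is nonempty. Then, with probability one, $w_t$ converges to a point of $S$.*

*Proof.* Choose $s\ge1$ with $L\eta_t\le1$ for $t\ge s$, and construct $z_t$ as before. Since $F$ is convex, the first inequality of (4) holds with $\mu=0$, so $\|v_t\|^2\le D_t^2+L^2\eta_t^2\le2$. Hence (6) holds with $4C$ in place of $2C$ and an extra summable term $L^2\eta_t^2$. Again there are almost surely finitely many restarts.

On such a path, for every $y\in S$ and all large $t$, convexity gives

$$\|z_{t+1}-y\|^2\le\|z_t-y\|^2-2\eta_t\big(F(z_t)-F(y)\big)+K^2\eta_t^2.$$

Therefore $\|z_t-y\|$ converges and $\sum\eta_t(F(z_t)-F(y))<\infty$. So $z_t$ is bounded and $\liminf F(z_t)=\min_\Omega F$, and some subsequence tends to a point of $S$. Taking that point as $y$ shows that the whole sequence tends to it.

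Thus, almost surely, for every $k\ge1$ there is $y_k\in S$ with $\limsup_t\|w_t-y_k\|\le1/k$. Hence $w_t$ is a Cauchy sequence, and its limit lies in the closed set $S$. □

## 4 | CONCLUSION

For every $\rho>0$, the SRDD estimates almost surely stay, from some time on, within $\rho$ of a trajectory of exact projected gradient descent. This follows from the single sum (7), and it reduces the main theorem of [1] to its deterministic counterpart. The argument uses the randomised difference only through the two bounds of Lemma 2, so it applies to any gradient estimate that satisfies them. The mean square and regret rates in [1] are separate results and are not treated here.

## REFERENCES

1. Geng, X., Huang, G., Zhao, W.: Almost sure convergence of randomised-difference descent algorithm for stochastic convex optimisation. IET Control Theory Appl. 15, 2183–2194 (2021)
2. Kiefer, J., Wolfowitz, J.: Stochastic estimation of the maximum of a regression function. Ann. Math. Stat. 23(3), 462–466 (1952)
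3. Spall, J.C.: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Autom. Control 37(3), 332–341 (1992)
4. Chen, H.F., Duncan, T.E., Pasik-Duncan, B.: A Kiefer–Wolfowitz algorithm with randomized differences. IEEE Trans. Autom. Control 44(3), 442–453 (1999)
5. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. Academic Press, New York (1971)
6. Karandikar, R.L., Vidyasagar, M.: Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications. arXiv:2312.02828 (2023)
7. Neri, M., Pischke, N., Powell, T.: An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922 (2025, revised 2026)
8. Ljung, L.: Analysis of recursive stochastic algorithms. IEEE Trans. Autom. Control 22(4), 551–575 (1977)
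9. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time. arXiv:0905.1270 (2009)
10. Tamizholi, R., Chandak, S., Singh, R.: Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846 (2026)
11. Lépingle, D.: La variation d'ordre p des semi-martingales. Z. Wahrscheinlichkeitstheorie verw. Gebiete 36, 295–316 (1976)
12. Zorin-Kranich, P.: Weighted Lépingle inequality. Bernoulli 26(3), 2311–2318 (2020)
13. Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)
14. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. 25(2), 1221–1248 (2015)
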